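\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\one}{\mathbf{1}}

\title{Sample Complexity of Stationary Points, Equilibria and Adaptive Queries
for Examples of Bounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples are needed to find an $\varepsilon$-stationary point of a
non-convex population risk when the data may be reused freely. The standard bounds either
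grow with the number of parameters or scale as $\varepsilon^{-3}$ or $\varepsilon^{-4}$.
We give two results. Firstly, if an example can be written with $b$ bits, then
$\varepsilon^{-2}\exp(O(\log^{2/3}(b/\varepsilon)))$ examples suffice for every
nonnegative differentiable $1$-Lipschitz loss, whatever its dimension and smoothness.
The sample complexity is therefore $\varepsilon^{-2-o(1)}$ for examples of polynomial
length, and the exponent $2$ is optimal. The same bound holds for Goldstein stationary
points, Brouwer fixed points and first-order equilibria of games. Secondly, and this is
the source of the first result, $T$ adaptive statistical queries can be answered to
accuracy $\varepsilon$ from $\varepsilon^{-2}(Tb/\varepsilon)^{o(1)}$ examples, provided
that the mechanism knows either the analyst's program or a prior on the distribution.
Earlier general bounds are polynomial in $\min\{T,b\}$. The results are
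information-theoretic: our learners are not computationally efficient.
\end{abstract}

\section{Introduction}

This paper is about the \emph{sample complexity of stationarity}. A learner knows a loss
$\ell(w,z)$ with parameter $w\in\R^d$ and receives $n$ independent examples from an
unknown distribution $P$. When the loss is not convex, the usual goal is a point at which
the population risk $F_P(w)=\E_{z\sim P}\,\ell(w,z)$ has gradient norm at most
$\varepsilon$. Learning a fixed point of an expected operator, or an equilibrium of a game
with random payoffs, is a task of the same form.

Suppose that the gradients of the loss are bounded by one. Estimating $\nabla F_P$ at a
single point takes about $\varepsilon^{-2}$ examples. For smooth convex losses this many
also suffice, up to logarithms, to find a stationary point \cite{foster19}. Without
convexity there are two standard approaches. Uniform convergence of gradients uses about
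$d/\varepsilon^2$ examples \cite{mei,foster18}. One-pass methods avoid the dimension by
drawing new data at every step. Stochastic gradient descent then uses
$O(\varepsilon^{-4})$ examples \cite{ghadimi}, and variance reduction uses
$O(\varepsilon^{-3})$ when the individual losses are smooth \cite{fang}.

The last two rates are optimal as numbers of oracle calls, under bounded variance and
mean-squared smoothness respectively \cite{arjevani}. They need not be optimal as numbers
of examples, since a learner can revisit its data. Arora et al.\ \cite{arora} pointed out
that no sample lower bound beyond the convex one was known. The difficulty in revisiting
data is adaptivity: each iterate depends on the sample, so the empirical gradient there
can be badly biased. We ask how much this adaptivity really costs.

\vspace{2mm}
\noindent{\bf Main Contribution.}
We answer the question, up to a subpolynomial factor, for examples whose length $b$ is
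polynomial in $1/\varepsilon$. For every $b$ we show that
\begin{equation}\label{eq:headline}
n=\varepsilon^{-2}\exp\!\big(O(\log^{2/3}(b/\varepsilon))\big)
\end{equation}
examples suffice. The bound does not involve the number of parameters, the smoothness or
the initial suboptimality. It equals $\varepsilon^{-2-o(1)}$ as long as
$\log b=o(\log^{3/2}(1/\varepsilon))$, whereas $\Omega(\varepsilon^{-2})$ examples are
needed already for one-bit data. The bound also covers non-smooth losses, and fixed-point
problems with no monotonicity or contraction.

Behind \eqref{eq:headline} is a general theorem on data reuse. Every algorithm that makes
$T$ adaptive statistical queries of tolerance $\varepsilon$ can be run on
$\varepsilon^{-2}(Tb/\varepsilon)^{o(1)}$ examples. The proof has two parts. We first
learn a distribution $\widehat Q$ under which no likely event from a very long list is too
unlikely. The list may be far too long for uniform convergence, and may contain likely
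events that the whole sample misses. We then use $\widehat Q$ to predict the answers to
the queries. Few predictions need correction, and deciding which ones do is a new query
problem with far fewer possible transcripts. We repeat until no correction is left.

\vspace{2mm}
\noindent{\bf Related Work.}
Statistical queries were introduced by Kearns \cite{kearns}, and gradient methods were
implemented with them in \cite{fgv}. Following Dwork et al.\ \cite{dwork-stoc}, Bassily et
al.\ \cite{bassily} answered $T$ adaptive queries with
$\widetilde O(\min\{\sqrt T/\varepsilon^2,\ \sqrt b\,\log T/\varepsilon^3\})$ examples.
If one mechanism must work for all pairs of an analyst and a distribution, then
$\Omega(\sqrt{\min\{T,b\}})$ examples are necessary \cite{hardt-ullman,steinke-ullman}.
The analyst in these lower bounds holds secret information about $P$, which a learning
algorithm does not.

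Elder \cite{elder} removed this asymmetry by drawing $P$ from a prior known to both
parties. He showed that a large family of mechanisms, including those proposed before his
work, still needs roughly $T^{1/4}$ examples. Theorem~\ref{thm:queries}(b) shows that
there is no polynomial barrier for general mechanisms when $b$ is polynomial in $T$.
Nissim, Stemmer and Tsfadia \cite{nissim} proved a polynomial lower bound with an
uninformed analyst, assuming public-key cryptography. It applies to efficient mechanisms,
and ours are not efficient.

For stationary points, dimension-free rates of order $n^{-1/2}$ are known for structured
losses such as generalized linear models \cite{foster18}. For variational inequalities,
fast rates are known under strong monotonicity \cite{zhao}. Recent lower bounds that allow
sample reuse \cite{chen26} or treat non-smooth objectives \cite{kornowski} count oracle
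calls, so they are compatible with \eqref{eq:headline}.

We use several known tools. Updating a synthetic distribution only on mistakes, and
describing a transcript by its mistakes, come from
\cite{roth,hardt-rothblum,dwork-nips}. Reducing means to threshold questions about batches
follows \cite{feldman-steinke}. Choosing a prefix of the data by the chain rule is as in
\cite{yang-barron,raghavendra-tan}. Tests that may inspect the learned distribution appear
in outcome indistinguishability \cite{oi}. The main new ingredient is
Theorem~\ref{thm:cover}, which rests on comparing a potential across batch sizes.

\vspace{2mm}
\noindent{\bf Organization of this paper.}
Section~\ref{sec:prelim} defines the model and states the two main theorems.
Section~\ref{sec:cover} constructs $\widehat Q$, and Section~\ref{sec:queries} uses it to
prove them. Applications follow in Section~\ref{sec:examples} and open questions in
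Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Z$ is a finite set and $b\ge\max\{1,\log|\Z|\}$. Logarithms are natural,
$\|\cdot\|$ is the Euclidean norm, and $C$ is an absolute constant whose value may change.
For a measure $\mu$ and a scalar or vector function $f$ on $\Z$, we write
$\mu f=\sum_z\mu(z)f(z)$. A \emph{prior} is a probability law on distributions over $\Z$.
Given $P$, the examples are always independent with law $P$.

\subsection{Adaptive Statistical Queries}

An \emph{analyst} interacts with a \emph{mechanism} for $T$ rounds. In round $t$ the
analyst sends a function $\phi_t:\Z\to[-1,1]$, chosen from its private coins and the
earlier answers. The coins are independent of $P$ and of the sample. The mechanism holds
$n$ examples and replies with a number $a_t$ before it sees the next query. It may be
randomized, and it never sees the analyst's coins. The interaction is
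\emph{$\varepsilon$-accurate} if $|a_t-P\phi_t|\le\varepsilon$ for all $t\le T$.

\begin{theorem}\label{thm:queries}
Let $\varepsilon,\delta\in(0,1/2]$ and
$n\ge\varepsilon^{-2}\exp\big(C\log^{2/3}(Tb/(\varepsilon\delta))\big)$.
\begin{enumerate}
\item[(a)] For every analyst there is a mechanism such that, for every $P$, the
interaction is $\varepsilon$-accurate with probability at least $1-\delta$.
\item[(b)] For every prior $\pi$ there is a mechanism such that, for every analyst, the
interaction is $\varepsilon$-accurate with probability at least $1-\delta$ when
$P\sim\pi$.
\end{enumerate}
\end{theorem}

\subsection{Synthetic Distributions and Their Relation with Learning}

Let $w_Q$ be a stationary point of $F_Q$, where $Q$ is a distribution that the learner
knows. It is nearly stationary for $F_P$ as soon as $P$ and $Q$ nearly agree on the single
function $\nabla\ell(w_Q,\cdot)$. This function depends on $Q$ in an uncontrolled way. The
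next theorem allows any such dependence.

\begin{theorem}\label{thm:synthetic}
Assign to each distribution $Q$ on $\Z$ a function $g_Q:\Z\to\R^d$ with
$\|g_Q(z)\|\le1$ for all $z$. Let $\varepsilon\in(0,1/2]$ and
$n\ge\varepsilon^{-2}\exp\big(C\log^{2/3}(b/\varepsilon)\big)$. There is a randomized
learner whose output $Q$ on $n$ examples satisfies, for every $P$,
\[
\E\,\|Pg_Q-Qg_Q\|^2\le\varepsilon^2 .
\]
\end{theorem}

\subsection{Exponential Tilts}

For a distribution $Q$ with full support, a distribution $\mu$ and $f:\Z\to\R$, define the
\emph{tilt} and the \emph{gain}
\[
Q^f(z)=\frac{Q(z)e^{f(z)}}{Qe^f},\qquad
\Gamma(Q,\mu,f)=\mu f-\log Qe^f=\KL(\mu\|Q)-\KL(\mu\|Q^f).
\]
The gain is affine in $\mu$ and is at most $\KL(\mu\|Q)$. It is additive along successive
tilts:
\begin{equation}\label{eq:additive}
\Gamma(Q,\mu,f+f')=\Gamma(Q,\mu,f)+\Gamma(Q^f,\mu,f').
\end{equation}
We also use the following consequence of Jensen's inequality. If $\nu\ll\nu_0$ are
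distributions on a finite set and $X$ is a positive function on it, then
\begin{equation}\label{eq:dv}
\log\E_{\nu_0}X\ \ge\ \E_{\nu}\log X-\KL(\nu\|\nu_0).
\end{equation}

\section{Learning a Distribution with Small Gains}\label{sec:cover}

In this section $P$ is drawn from a fixed prior $\pi$. We are also given the law of a
random nonempty set $\F$ of at most $e^K$ real functions on $\Z$. This law has finite
support, and $\F$ is independent of $P$ and of the sample. We want a distribution that no
tilt from $\F$ improves by much. It may depend on $\pi$ and on the law of $\F$, but not on
the realization of $\F$.

\begin{theorem}\label{thm:cover}
Let $k\ge1$ and $L\ge2$ be integers, let $\theta\in(0,1]$, and put
$\kappa=K+\log(4/\theta)$. There is a distribution $\widehat Q$ with full support,
computed from at most $4L^k(b/\theta)^{1/k}$ examples, such that
\[
\E\left[\Big(\E_{\F}\max_{f\in\F}\Gamma(\widehat Q,P,f)-\frac{(k+1)\kappa}{L}\Big)_+\right]
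\le\theta .
\]
The outer expectation is over $P\sim\pi$ and the sample.
\end{theorem}

The number of examples does not depend on $K$. For instance, $L=100(k+1)$ brings the gain
down to about $K/100$, even when $K$ is much larger than the sample size.

\subsection{A Family of Potentials}

Let $\F_1,\F_2,\ldots$ be independent copies of $\F$. For an integer $R\ge0$ and a number
$s>0$, define
\[
M_R(Q,\mu)=\E\max_{f_1\in\F_1,\ldots,f_R\in\F_R}\Gamma(Q,\mu,f_1+\cdots+f_R),
\qquad
V_s(Q,\mu)=\max_{R\ge0}\{M_R(Q,\mu)-sR\}.
\]
Thus $V_s$ is the best net gain when every tilt has price $s$. Since $M_0=0$ and
$M_R\le\KL(\mu\|Q)$, the maximum is attained and $0\le V_s(Q,\mu)\le\KL(\mu\|Q)$.
Moreover $V_s$ is convex in $\mu$, because the gain is affine in $\mu$.

Call $Q$ a \emph{rule} if it is a full-support distribution computed deterministically
from an initial segment of the sample. For $l=0,\ldots,k$, put
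\[
s_l=\frac{(l+1)\kappa}{L},\qquad u_l(Q)=\E\,V_{s_l}(Q,\mu),
\]
where $\mu$ is the empirical distribution of $L^l$ further examples. The expectation is
over $P$ and all the examples, so $u_l(Q)$ is a deterministic number.

\subsection{The Improvement Step}

The key lemma says that whatever potential is visible to a large batch can be subtracted
from the potential of a small batch.

\begin{lemma}\label{lem:step}
For every rule $Q$ and every $l<k$, there is a rule $Q'$ using fewer than $L^{l+1}$
additional examples such that
\[
u_l(Q')\le u_l(Q)-u_{l+1}(Q)+\theta/2 .
\]
\end{lemma}

\begin{proof}
Let $S$ denote the examples used by $Q$. Let $S_1,\ldots,S_L$ be further batches of $L^l$
examples each, with empirical distributions $\mu_1,\ldots,\mu_L$, and let
$\mu=\frac1L\sum_j\mu_j$. All conditional laws below are taken with $P\sim\pi$ integrated
out.

1)~\emph{An optimal tilt for the pooled batch.}
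Let $R$ be the smallest maximizer in the definition of $V_{s_{l+1}}(Q,\mu)$. Draw
$\F_1,\ldots,\F_R$ independently of everything else. Choose $f_i\in\F_i$ to maximize
$\Gamma(Q,\mu,f_1+\cdots+f_R)$, and set
\[
Y=(R,\F_1,\ldots,\F_R,f_1,\ldots,f_R),\qquad f_Y=f_1+\cdots+f_R .
\]
The variable $Y$ takes finitely many values. As $s_{l+1}-s_l=\kappa/L$,
\begin{equation}\label{eq:value}
\E[\Gamma(Q,\mu,f_Y)-s_lR]=u_{l+1}(Q)+\frac{\kappa}{L}\,\E R .
\end{equation}

2)~\emph{The information in $Y$.}
Given $S$ and $R$, the sets $\F_1,\ldots,\F_R$ are independent of the batches. Given these
sets, there are at most $e^{KR}$ choices of $f_1,\ldots,f_R$. Hence
$I(Y;S_1,\ldots,S_L\mid S)\le H(R)+K\,\E R$, where $H$ denotes entropy. Comparing the law
of $R$ with the geometric law $i\mapsto(1-\theta/4)(\theta/4)^i$ gives
$H(R)\le\theta/2+\log(4/\theta)\,\E R$. For $0\le j\le L$, let $\nu_j$ be the law of $Y$
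given $(S,S_1,\ldots,S_j)$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{j=1}^L\E\,\KL(\nu_j\|\nu_{j-1})=I(Y;S_1,\ldots,S_L\mid S)\le\kappa\,\E R+\theta/2 .
\end{equation}

3)~\emph{The candidate rules.}
For $1\le j\le L$, define
\[
Q_j=\E_{Y\sim\nu_{j-1}}\,Q^{f_Y}.
\]
This is a rule that uses only $S,S_1,\ldots,S_{j-1}$. In particular,
$u_l(Q_j)=\E\,V_{s_l}(Q_j,\mu_j)$.

Fix $j$ and condition on $(S,S_1,\ldots,S_j)$. For any function $f$, apply \eqref{eq:dv}
to $X=Q^{f_Y}e^f$ and then use \eqref{eq:additive}. This gives
\begin{equation}\label{eq:pointwise}
\Gamma(Q_j,\mu_j,f)\le
\E_{Y\sim\nu_j}\big[\Gamma(Q,\mu_j,f_Y+f)-\Gamma(Q,\mu_j,f_Y)\big]+\KL(\nu_j\|\nu_{j-1}).
\end{equation}
Let $R'$ attain $V_{s_l}(Q_j,\mu_j)$. Draw $R'$ new copies of $\F$, independent of $Y$,
and let $f$ be the sum of one function from each copy that maximizes the left side of
\eqref{eq:pointwise}. Under $\nu_j$, and given $R$, the sets $\F_1,\ldots,\F_R$ are still
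independent copies of $\F$, because $R$ was chosen before they were drawn. So $f_Y+f$ is a
sum of functions from $R+R'$ independent copies, and
\[
\E\big[\Gamma(Q,\mu_j,f_Y+f)\mid R\big]\le M_{R+R'}(Q,\mu_j)
\le V_{s_l}(Q,\mu_j)+s_l(R+R').
\]
Average \eqref{eq:pointwise} over the new copies and subtract $s_lR'$. We obtain
\begin{equation}\label{eq:onebatch}
V_{s_l}(Q_j,\mu_j)\le V_{s_l}(Q,\mu_j)
-\E_{Y\sim\nu_j}\big[\Gamma(Q,\mu_j,f_Y)-s_lR\big]+\KL(\nu_j\|\nu_{j-1}).
\end{equation}

4)~\emph{Averaging over the batches.}
Take expectations in \eqref{eq:onebatch} and average over $j$. The gain is affine in its
second argument, so $\frac1L\sum_j\Gamma(Q,\mu_j,f_Y)=\Gamma(Q,\mu,f_Y)$. By
\eqref{eq:value} and \eqref{eq:chain},
\[
\frac1L\sum_{j=1}^Lu_l(Q_j)\le
u_l(Q)-u_{l+1}(Q)-\frac{\kappa}{L}\,\E R+\frac{\kappa\,\E R+\theta/2}{L}.
\]
The terms in $\E R$ cancel. Take $Q'=Q_j$ for an index $j$ that minimizes $u_l(Q_j)$.
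\end{proof}

\subsection{Iteration over Batch Sizes}

Theorem~\ref{thm:cover} follows by applying the lemma at one batch size after another.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $J=(b/\theta)^{1/k}$ and $\theta_l=bJ^{-l}$, so that
$b=\theta_0\ge\cdots\ge\theta_k=\theta$. The uniform distribution is a rule with
$u_0\le\log|\Z|\le\theta_0$.

Suppose that $u_l(Q)\le\theta_l$ for some $l<k$. As long as $u_{l+1}(Q)>\theta_{l+1}$,
replace $Q$ by the rule of Lemma~\ref{lem:step}. Each replacement lowers $u_l$ by more
than $\theta_{l+1}-\theta/2\ge\theta_{l+1}/2$. Since $u_l\ge0$, there are at most $2J$
replacements, after which $u_{l+1}(Q)\le\theta_{l+1}$.

In this way we reach a rule $\widehat Q$ with $u_k(\widehat Q)\le\theta$. It uses at most
$2J\sum_{l<k}L^{l+1}\le4JL^k$ examples. Given $P$ and $\widehat Q$, the empirical
distribution of a further batch has mean $P$. By convexity,
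$\E\,V_{s_k}(\widehat Q,P)\le\theta$. Finally,
$V_{s_k}(\widehat Q,P)\ge(M_1(\widehat Q,P)-s_k)_+$.
\end{proof}

\section{Answering Adaptive Queries}\label{sec:queries}

We first treat questions with yes-or-no answers. Real-valued and vector-valued queries
will then be reduced to them.

\subsection{Binary Questions}

\begin{definition}
A \emph{questioner} of depth $T$ on $\Z$ is a map $\T$ from binary strings of length less
than $T$ to subsets of $\Z$. After the answers $x_1,\ldots,x_{t-1}$, it asks about the set
$E_t=\T(x_1,\ldots,x_{t-1})$. The answer $x_t=1$ \emph{selects} $E_t$, and $x_t=0$ selects
its complement. An answer is \emph{permitted} under $P$ if the selected set has
probability greater than $1/3$. A path $x\in\{0,1\}^T$ is permitted if all its answers
are. The \emph{weight} $\wt(\T,P)$ is the largest number of ones in a permitted path.
\end{definition}

Every question has a permitted answer, so a permitted path always exists. If the weight is
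zero, the all-zero path is therefore permitted and no data are needed. Our plan is to
reduce the weight to zero.

Fix $B=432$. Given $\T$ and a full-support distribution $Q$, we define a questioner
$\T[Q]$ of the same depth on $\Z^B$. It simulates $\T$ and maintains a distribution $Q_t$,
starting from $Q_1=Q$. When $\T$ asks about $E_t$, let $A_t=E_t$ if $Q_t(E_t)\le1/2$, and
let $A_t$ be the complement of $E_t$ otherwise. Then $\T[Q]$ asks about
\[
\{(z_1,\ldots,z_B):\text{ at least }5B/8\text{ of the }z_i\text{ lie in }A_t\}.
\]
\begin{itemize}
\item On the answer $0$, it gives $\T$ the answer selecting the complement of $A_t$, and
keeps $Q_{t+1}=Q_t$.
\item On the answer $1$, it gives $\T$ the answer selecting $A_t$, and lets $Q_{t+1}$ be
the tilt of $Q_t$ by $\frac13\one_{A_t}$.
\end{itemize}
An answer $1$ to $\T[Q]$ thus overrules the prediction of $Q_t$. Every path of $\T[Q]$
induces a path of $\T$.

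\begin{lemma}\label{lem:transform}
Every path of $\T[Q]$ that is permitted under $P^{\otimes B}$ induces a path of $\T$ that
is permitted under $P$. In each round where the former has answer $1$,
\[
\Gamma(Q_t,P,\tfrac13\one_{A_t})\ge1/72 .
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, the frequency of $A_t$ among $B$ examples differs from $P(A_t)$
by $1/24$ or more with probability at most $24^2/(4B)=1/3$. So if the answer $0$ is
permitted, then $P(A_t)<2/3$. If the answer $1$ is permitted, then $P(A_t)>7/12$. In both
cases the answer given to $\T$ is permitted. In the second case, as $Q_t(A_t)\le1/2$, the
gain is at least
\[
\frac7{36}-\log\frac{1+e^{1/3}}2=\frac1{36}-\log\cosh\frac16\ \ge\ \frac1{72}.\qedhere
\]
\end{proof}

\subsection{Reducing the Weight}

\begin{lemma}\label{lem:reduce}
Let $P\sim\pi$, and let $\T$ be a random questioner of depth $T$, independent of $P$ and
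of the sample. Let $W,k\ge1$ be integers, $\rho\ge2$ and $\gamma\in(0,1)$. Put
\[
L=\big\lceil600\rho(k+1)\log(100T\rho/\gamma)\big\rceil .
\]
There is a rule $\widehat Q$, depending on $\T$ only through its law, that uses at most
$4L^k(300\rho b/\gamma)^{1/k}$ examples and satisfies
\[
\Pr\big[\wt(\T,P)\le W\ \text{ and }\ \wt(\T[\widehat Q],P^{\otimes B})>\lfloor W/\rho\rfloor\big]
\le2\gamma .
\]
\end{lemma}

\begin{proof}
Take a path of $\T$ with at most $W$ ones and a set of at most $W$ rounds. Form one third
of the sum of the indicators of the sets that the path selects in those rounds. Let
$\F(\T)$ consist of all functions obtained in this way. It contains the zero function and
has at most $(T+1)^{2W}$ elements.

Let $\F$ be the union of $N=\lceil1/\gamma\rceil$ independent copies of $\F(\T)$. Apply
Theorem~\ref{thm:cover} with $K=2W\log(T+1)+\log N$ and $\theta=\gamma/(300\rho)$. Then
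$\kappa\le2W\log(100T\rho/\gamma)$, and hence $(k+1)\kappa/L\le W/(300\rho)$. By Markov's
inequality, with probability at least $1-\gamma$ over $P$ and the sample,
\[
\E_\F\max_{f\in\F}\Gamma(\widehat Q,P,f)\le\frac{W}{300\rho}+\frac\theta\gamma
\le\frac{W}{150\rho}.
\]
Fix such $P$ and $\widehat Q$. Let $p$ be the probability over $\T$ that
\begin{equation}\label{eq:bad}
\max_{f\in\F(\T)}\Gamma(\widehat Q,P,f)>\frac{W}{72\rho}.
\end{equation}
The maximum over $\F$ is nonnegative, so Markov's inequality gives
$1-(1-p)^N\le72/150<1/2$. Therefore $p\le1/N\le\gamma$. Altogether, \eqref{eq:bad} holds
with probability at most $2\gamma$.

It remains to show that the event in the lemma implies \eqref{eq:bad}. On that event,
$\T[\widehat Q]$ has a permitted path with at least $r=\lfloor W/\rho\rfloor+1$ ones. Note
that $r\le W$. By Lemma~\ref{lem:transform}, the induced path of $\T$ is permitted, so it
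has at most $W$ ones. Let $f$ be the sum of $\frac13\one_{A_t}$ over the first $r$ rounds
in which $\T[\widehat Q]$ receives the answer $1$. The induced path selects $A_t$ in these
rounds, so $f\in\F(\T)$. By \eqref{eq:additive} and Lemma~\ref{lem:transform},
$\Gamma(\widehat Q,P,f)\ge r/72>W/(72\rho)$.
\end{proof}

\begin{proposition}\label{prop:binary}
Let $P\sim\pi$, let $\T$ be a random questioner of depth $T$ independent of $P$ and of the
sample, and let $\delta\in(0,1/2]$. There is a deterministic mechanism, depending only on
$\pi$, $\delta$ and the law of $\T$, that uses at most $\exp(C\log^{2/3}(2Tb/\delta))$
examples and gives only permitted answers with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Set
\[
k=\big\lceil\log^{1/3}(2Tb/\delta)\big\rceil,\qquad\rho=e^k,\qquad\gamma=\delta/(2k^2).
\]
Let $W_0=T$ and $W_{j+1}=\lfloor W_j/\rho\rfloor$. Let $h$ be the first index with
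$W_h=0$. Since $\rho^{k^2}>T$, we have $h\le k^2$.

We build questioners $\T_j$ on $\Z^{B^j}$, starting from $\T_0=\T$. Write
$P_j=P^{\otimes B^j}$. Suppose that $\T_j$ is a function of $\T$ and of the examples used
so far, and condition on those examples. Then $P_j$ has a known posterior law, and $\T_j$
is independent of $P_j$ and of the unused examples. We may thus apply
Lemma~\ref{lem:reduce} with $W=W_j$, forming each example of $P_j$ from $B^j$ unused
examples of $P$. Call the resulting distribution $\widehat Q_j$, and put
$\T_{j+1}=\T_j[\widehat Q_j]$.

Trivially $\wt(\T_0,P_0)\le W_0$. A union bound shows that $\wt(\T_h,P_h)=0$ with
probability at least $1-2h\gamma\ge1-\delta$. In that case the all-zero path of $\T_h$ is
permitted. By Lemma~\ref{lem:transform}, so is the path of $\T$ that it induces. The
mechanism follows this induced path. It can do so online, because each transformation
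needs only the current question and its own stored distribution.

We now count the examples. At level $j$ the parameter $b$ is replaced by
$B^jb\le e^{O(k^3)}$. Also $\log(100T\rho/\gamma)=O(k^3)$, so $L=e^{O(k)}$. The total is
at most
\[
k^2B^{k^2}\cdot4L^k\big(300\rho B^{k^2}b/\gamma\big)^{1/k}=e^{O(k^2)}.\qedhere
\]
\end{proof}

\subsection{Real-Valued Queries}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
1)~We first prove both statements for binary questions. With the domain, depth and sample
size fixed, there are finitely many questioners and finitely many deterministic
mechanisms.

For (b), fix the prior. Proposition~\ref{prop:binary} gives a successful response to every
mixture of questioners. By von Neumann's minimax theorem, one randomized mechanism
succeeds with probability at least $1-\delta$ against every questioner.

For (a), fix the law of the questioner. By the same argument, for every finite set of
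distributions some randomized mechanism succeeds with probability at least $1-\delta$
under each of them. The mechanisms that do so under a given $P$ form a closed subset of a
compact simplex. By the finite intersection property, one mechanism works for all $P$.

2)~Next we reduce a query $\phi$ to binary questions. Let
$m=\lceil12/\varepsilon^2\rceil$, and let $\bar\phi$ be the average of $\phi$ over $m$
examples, viewed as a function on $\Z^m$. By Chebyshev's inequality,
$\Pr[|\bar\phi-P\phi|\ge\varepsilon/2]\le1/3$.

Put $c_i=-1+i\varepsilon$, and ask about $\{\bar\phi>c_i\}$ for
$i=1,\ldots,\lceil2/\varepsilon\rceil$. A permitted answer $1$ implies
$P\phi>c_i-\varepsilon/2$. A permitted answer $0$ implies $P\phi<c_i+\varepsilon/2$. The
last set is empty, so its only permitted answer is $0$. Let $i$ be the largest index
answered $1$, with $i=0$ if there is none, and return $c_i+\varepsilon/2$. If all answers
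are permitted, this value is within $\varepsilon$ of $P\phi$.

An analyst thereby becomes a random questioner of depth $T\lceil2/\varepsilon\rceil$ on
$\Z^m$. Apply part 1) with $mb$ in place of $b$, and multiply the sample size by $m$.
\end{proof}

\subsection{Vector-Valued Queries}

We run multiplicative weights as the analyst. To avoid any dependence on $d$, we test
$g_Q$ through a random Fourier feature \cite{rahimi}.

\begin{proof}[Proof of Theorem~\ref{thm:synthetic}]
Assume first that $Q\mapsto g_Q$ is measurable. Let $\alpha=\varepsilon/3$,
$T=\lceil2b/\alpha^2\rceil$ and $\delta=\alpha^2/4$. The analyst starts from the uniform
distribution $Q_1$. In round $t$ it sets $g_t=g_{Q_t}$, draws $\xi_t\sim N(0,I_d)$, and
asks
\[
\phi_t(z)=e^{(\|g_t(z)\|^2-1)/2}\sin\langle\xi_t,g_t(z)\rangle\in[-1,1].
\]
Given the answer $a_t$, it puts $\eta_t=a_t-Q_t\phi_t$ and
$Q_{t+1}=Q_t^{\eta_t\phi_t}$. The learner runs this analyst against the mechanism of
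Theorem~\ref{thm:queries}(a) with parameters $(\alpha,\delta)$. It outputs $Q_t$ for a
uniformly random $t\le T$. The sample size has the claimed form.

Write $D_t=(P-Q_t)\phi_t$. By Hoeffding's lemma,
\[
\KL(P\|Q_t)-\KL(P\|Q_{t+1})\ge\eta_tD_t-\frac{\eta_t^2}2
=\frac{D_t^2-(a_t-P\phi_t)^2}{2}.
\]
If the interaction is $\alpha$-accurate, summing over $t$ gives
$\sum_tD_t^2\le2b+T\alpha^2$. In any case $D_t^2\le4$. Hence
\begin{equation}\label{eq:discrepancy}
\frac1T\sum_{t=1}^T\E D_t^2\le\frac{2b}T+\alpha^2+4\delta\le3\alpha^2 .
\end{equation}

The mechanism is online, so $\xi_t$ is independent of $Q_t$. The Gaussian characteristic
function gives
\[
\E_{\xi_t}[\phi_t(z)\phi_t(z')]=e^{-1}\sinh\langle g_t(z),g_t(z')\rangle .
\]
Every term in the power series of this kernel is positive semidefinite. Keeping only the
linear term, we get $\E_{\xi_t}D_t^2\ge e^{-1}\|(P-Q_t)g_t\|^2$. With
\eqref{eq:discrepancy}, the output satisfies
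$\E\|(P-Q)g_Q\|^2\le3e\alpha^2\le(0.96\,\varepsilon)^2$.

For an arbitrary map, let $\bar Q$ be the point nearest to $Q$ in a fixed finite
$0.04\,\varepsilon$-net of the simplex in the $\ell_1$ norm. Apply the above to the
measurable map $Q\mapsto g_{\bar Q}$, and output $\bar Q$. This adds at most
$0.04\,\varepsilon$ to the root mean squared error.
\end{proof}

\section{Examples}\label{sec:examples}

We apply Theorem~\ref{thm:synthetic} to three problems. In all of them
$0<\varepsilon\le G$, and the sample size is
\begin{equation}\label{eq:n}
n\ge\frac{G^2}{\varepsilon^2}\exp\Big(C\log^{2/3}\frac{2bG}{\varepsilon}\Big).
\end{equation}
This allows us to use the theorem with accuracy $\varepsilon/(2G)$.

\subsection{Non-convex Risk Minimization}

\begin{corollary}\label{cor:stationary}
Let every $\ell(\cdot,z)$ be differentiable and $G$-Lipschitz on $\R^d$. Under
\eqref{eq:n}, there is a learner with
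$\E\|\nabla F_P(\widehat w)\|^2\le\varepsilon^2$ in each of the following cases:
\begin{enumerate}
\item[(a)] every $\ell(\cdot,z)$ is bounded below, and $P$ is arbitrary;
\item[(b)] $\nabla F_P$ is $\beta$-Lipschitz and $F_P(0)-\inf F_P\le\Delta$, for known
$\beta,\Delta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The function $F_Q(w)+\frac\varepsilon2\sqrt{1+\|w\|^2}$ is coercive, so it has a
minimizer $w_Q$. At this point $\|\nabla F_Q(w_Q)\|\le\varepsilon/2$. Take
$g_Q=\nabla\ell(w_Q,\cdot)/G$ and output $w_Q$. The claim follows from
$\|\nabla F_P(w_Q)\|\le\varepsilon/2+G\|(P-Q)g_Q\|$.

(b) Let $q=\lceil4\beta\Delta/\varepsilon^2\rceil$. Run gradient descent on $F_Q$, with
$w_1=0$ and $w_{i+1}=w_i-\nabla F_Q(w_i)/\beta$. Take
\[
g_Q(z)=\frac1{G\sqrt q}\big(\nabla\ell(w_1,z),\ldots,\nabla\ell(w_q,z)\big)\in\R^{qd}.
\]
Smoothness of $F_P$ gives
\[
F_P(w_{i+1})\le F_P(w_i)
-\frac{\|\nabla F_P(w_i)\|^2-\|\nabla F_P(w_i)-\nabla F_Q(w_i)\|^2}{2\beta}.
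\]
Summing, we get
$\frac1q\sum_i\|\nabla F_P(w_i)\|^2\le\varepsilon^2/2+G^2\|(P-Q)g_Q\|^2$. Output $w_i$ for
a uniformly random $i\le q$.
\end{proof}

In case (b), stochastic gradient descent uses $O(\beta\Delta G^2/\varepsilon^4)$ examples
\cite{ghadimi}, while \eqref{eq:n} involves neither $\beta$ nor $\Delta$. The factor
$G^2/\varepsilon^2$ cannot be improved. This is known \cite{foster19,arora}, and
Appendix~\ref{app:lower} gives a short proof for one-bit examples.

\begin{proposition}\label{prop:lower}
Let $\Z=\{-1,1\}$ and $\ell(w,z)=G\sqrt{1+(w-z)^2}$ for $w\in\R$. For every learner using
$n\ge1$ examples, some $P$ satisfies $\E|F_P'(\widehat w)|^2\ge G^2/(288n)$.
\end{proposition}

Consequently, the minimax sample complexity in case (a) is $(G/\varepsilon)^{2+o(1)}$
whenever $\log b=o(\log^{3/2}(G/\varepsilon))$.

\begin{remark}[Real-valued data]
Suppose that $z\in[0,1]^p$ and
$\|\nabla\ell(w,z)-\nabla\ell(w,z')\|\le\Lambda\|z-z'\|_\infty$ for all $w$. Rounding the
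examples to a grid of mesh $\varepsilon/\Lambda$ changes every population gradient by at
most $\varepsilon$. Corollary~\ref{cor:stationary}(a) then holds with $2\varepsilon$ in
place of $\varepsilon$ and $b=p\log(3+\Lambda/\varepsilon)$. The dependence on the
dimension of the data is therefore subpolynomial.
\end{remark}

\subsection{Non-smooth Losses}

For a Lipschitz function $F$ and $r>0$, the Goldstein subdifferential $\partial_rF(w)$ is
the closed convex hull of the Clarke subgradients of $F$ at points within distance $r$ of
$w$. The one-pass method of \cite{cutkosky} makes its distance to the origin at most
$\varepsilon$ with $O(\Delta G^2/(r\varepsilon^3))$ examples. Our bound does not depend on
$r$.

\begin{corollary}
Let every $\ell(\cdot,z)$ be $G$-Lipschitz and bounded below. Under \eqref{eq:n}, for
every $r>0$ there is a learner with
$\E\,\mathrm{dist}(0,\partial_rF_P(\widehat w))^2\le\varepsilon^2$ for every $P$.
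\end{corollary}

\begin{proof}
Average each $\ell(\cdot,z)$ over balls of radius $r$. The new losses are differentiable,
$G$-Lipschitz and bounded below. The gradient of their risk at $w$ is the average of
$\nabla F_P$ over the ball around $w$, so it lies in $\partial_rF_P(w)$. Apply
Corollary~\ref{cor:stationary}(a).
\end{proof}

\subsection{Fixed Points and Equilibria}

Let $\Omega\subset\R^d$ be nonempty, compact and convex, with Euclidean projection $\Pi$.
Let $v(w,z)\in\R^d$ be continuous in $w\in\Omega$, with $\|v(w,z)\|\le G$. Write
$v_P(w)=Pv(w,\cdot)$.

\begin{corollary}
Under \eqref{eq:n}, there is a learner whose output $\widehat w\in\Omega$ satisfies, for
every $P$,
\[
\E\big\|\widehat w-\Pi(\widehat w-v_P(\widehat w))\big\|^2\le\varepsilon^2,\qquad
\E\max_{w\in\Omega}\langle v_P(\widehat w),\widehat w-w\rangle
\le\varepsilon\,\mathrm{diam}(\Omega).
\]
\end{corollary}

\begin{proof}
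By Brouwer's theorem, every $Q$ has a point $w_Q=\Pi(w_Q-v_Q(w_Q))$. Equivalently,
$\langle v_Q(w_Q),w_Q-w\rangle\le0$ for all $w\in\Omega$. Take $g_Q=v(w_Q,\cdot)/G$ and
output $w_Q$. Then $\E\|v_P(w_Q)-v_Q(w_Q)\|^2\le\varepsilon^2$. The first claim follows
because $\Pi$ is nonexpansive, and the second from the Cauchy--Schwarz inequality.
\end{proof}

If $v(w,z)=w-\Psi(w,z)$ with $\Psi(w,z)\in\Omega$, the corollary gives an approximate
fixed point of $\E_z\Psi(\cdot,z)$. If $v$ stacks the gradients of the players' costs with
respect to their own actions, it gives an approximate first-order equilibrium of the
expected game. This includes non-convex--non-concave min-max problems.

\section{Conclusion}\label{sec:conclusion}

For examples of polynomial length, a stationary point, fixed point or equilibrium can be
learned from nearly as few examples as are needed to estimate one gradient. The reason is
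that the adaptivity of a known algorithm costs only a subpolynomial factor in sample size.

Three questions remain. Firstly, we have not determined this factor. The ordinary cost of
answering $T=b$ fixed queries is logarithmic, and we do not know whether
$\exp(O(\log^{2/3}(\cdot)))$ can be replaced by a power of the logarithm. Secondly, our
bounds do not determine the sample complexity when the examples are exponentially long.
Thirdly, the mechanism uses posterior computations and the minimax theorem. The hardness
result of \cite{nissim} is an obstacle to a general efficient version, but efficient
learners with similar rates may exist for specific families of losses.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\eta=1/(6\sqrt n)$, let $P_\pm(z=1)=1/2\pm\eta$, and write $F_\pm$ for the two risks.
With $\sigma(x)=x/\sqrt{1+x^2}$,
\[
F_\pm'(w)=G\big[(\tfrac12\pm\eta)\sigma(w-1)+(\tfrac12\mp\eta)\sigma(w+1)\big].
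\]
If $|w|\ge1$, the two terms do not have opposite signs, so $|F_\pm'(w)|\ge G\sigma(2)/3$.
If $|w|<1$, then
\[
|F_+'(w)-F_-'(w)|=2\eta G\big(\sigma(1+w)+\sigma(1-w)\big)\ge2\eta G\sigma(1).
\]
In both cases $|F_+'(w)|+|F_-'(w)|\ge\eta G$, and so
$F_+'(w)^2+F_-'(w)^2\ge\eta^2G^2/2$.

We have $\KL(P_+\|P_-)\le16\eta^2$. By Pinsker's inequality, the two laws of the sample
are at total variation distance at most $\sqrt{8n\eta^2}<1/2$. Therefore
\[
\E_{P_+}F_+'(\widehat w)^2+\E_{P_-}F_-'(\widehat w)^2\ge\frac{\eta^2G^2}4=\frac{G^2}{144n},
\]
and one of the two terms is at least $G^2/(288n)$. \qed

\end{document}
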